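# Multiparty Reach and Frequency Histogram Without a Fresh Hash: Optimal Sketch Length for Many Publishers

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that $p$ publishers each hold a subset of $N$ users and each send one sketch, from which the reach and the frequency histogram are estimated. Short sketches such as LiquidLegions rely on a common hash function that is independent of the audiences. We study sketches that use only independent coins and must be accurate on every input. This covers audiences that depend arbitrarily on the hash.

For $\ln^8N\le p\le N$ we determine the optimal length. Reach with any constant relative error below one takes $\Theta(N/\log N)$ bits per publisher. For relative error $\alpha\to0$ with $\alpha\ge N^{-1/2+\Omega(1)}$, it takes $(1+o(1))N\,C(q)$ bits, where $C$ is the capacity of the Z-channel and $q=2\ln(1/\alpha)/(2\ln(1/\alpha)+\ln N)$. We also find the leading constant for histograms with $O(\log N)$ buckets and vanishing error $\alpha=N^{-o(1)}$. The lower bounds hold for arbitrary sketches and assume no privacy requirement.

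**Keywords:** reach, frequency histogram, sketching, simultaneous messages, lower bounds

## 1 Introduction

An advertiser who runs a campaign on several publishers wants to know how many distinct users saw it, and how often. Ghazi et al. [8] compute these statistics privately from one short message per publisher. Their analysis treats the hash function of the LiquidLegions sketch as uniform shared randomness. Their implementation uses SHA-256, and they reject an alternative design partly because it relies on shared secrets. They ask whether interaction with the publishers could improve the trade-offs, and how to handle publishers who try to distort the output.

A fixed public hash need not be independent of the audiences. Anyone who influences which identifiers are reached can evaluate it first. One would therefore like to strengthen the accuracy guarantee so that it holds for every input, while keeping the single message and the absence of shared secrets. The publishers may still toss their own coins.

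We determine the cost of this improvement for a universe of $N$ users and $\ln^8N\le p\le N$ publishers. At constant relative error, the best reach sketch is only a factor $\Theta(\log N)$ shorter than the publisher's entire bitmap. For vanishing error, in the ranges given in Section 5, we find the leading constant for reach and for the histogram of set inputs.

Interaction therefore helps exponentially under this guarantee. If the workers broadcast an $O(\log N)$-bit seed after the audiences are fixed, then $O(\alpha^{-2}\log N)$ bits per publisher suffice for reach [4].

These results are consistent with the theorems of [8], which concern audiences independent of the hash. They are asymptotic and give no numerical bound for the twenty publishers evaluated there. We prove that hard inputs exist, and do not claim that they can be found efficiently.

### 1.1 Technical Overview

In our sketch, each publisher reveals each of its users with probability $q$. This is a Z-channel, so it can be simulated with about $N\,C(q)$ bits.

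The main work is to show that nothing better is possible. We make some users *heavy*: each publisher holds each of them with constant probability. The other users are *light* and have few holders. A publisher does not know which users are which, so the heavy users consume its information budget. For a light user, essentially the only useful messages are those that almost certify the user's presence. The Z-channel is the cheapest way to produce such certificates.

Two difficulties remain. First, the information sent about one user depends on the other users, and we need it to be small with probability $1-N^{-2}$. A concentration inequality for the columns of a sparse random matrix provides this. Second, a hybrid argument over users loses a factor $N$, while the sharp constant allows only $\sqrt N$. We use orthogonality across users to extract, from an arbitrary sketch, an estimator for the sampling problem with values of size about $\sqrt N$.

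### 1.2 Related Work and Alternatives

**Fresh Shared Randomness.** With a common random hash, short sketches are known [4, 8]. Lower bounds that allow shared randomness or interaction, such as [18], cannot capture the cost studied here.

**Private Coins.** Our model is simultaneous message passing with private coins, which also underlies the adversarial sketch model of Mironov, Naor, and Segev [10]. The best earlier lower bound that we know for reach at small constant error is $\Omega(\sqrt N)$. It follows from two-party equality [3, 13] using an error-correcting code.

The closest work in method is by Gavinsky, Ito, and Wang [7]. They prove that $p$-party Gap-Parity needs $\Omega(pN^{1-2/p})$ communication in total, even with quantum messages. Recent work treats XOR equality [11]. We borrow from [7] the idea of selecting coordinates about which the messages carry little information. Their bound is linear per party once $p\ge\log N$. Our upper bound shows that reach behaves differently.

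**Adaptive Attacks.** Ahmadian and Cohen [1] attack cardinality sketches through queries. Ajtai et al. [2] prove a linear space bound for streaming algorithms whose coins are visible to the adversary. In our model the publishers' coins are tossed after the input is fixed.

**Estimation from Samples.** Nearly linear sample bounds for distinct elements and support size appear in [16, 17, 19], and histogram estimation from samples is studied in [9]. Polyanskiy and Wu [15] found the error exponent $q/(2(1-q))$ for distinct elements at a fixed sampling rate $q<1/2$. Our use of duality, the three-lines theorem, and the function $\exp(-t\frac{1+z}{1-z})$ follows [14, 15]. These works assume that the estimator sees a sample. Our main contribution is the reduction from arbitrary sketches to samples, with no loss in the leading constant.

### 1.3 Organization

Section 2 defines the model. Section 3 gives the sketch, Section 4 the reduction, and Section 5 the optimal lengths. Section 6 lists open questions. The proofs are in Appendices A–C.

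## 2 Preliminaries

Write $\ell=\ln N$ and $L=\ln(1/\alpha)$. Limits are as $N\to\infty$, and other parameters may depend on $N$ unless they are called fixed.

An input is a matrix $X\in\{0,1\}^{N\times p}$ whose rows are users and whose columns are publishers. Let $n_k$ be the number of rows of weight $k$. The *reach* is $n=N-n_0$. For $f=f_{\max}\ge2$ and $n>0$, the *frequency histogram* is $r_k=n_k/n$ for $1\le k<f$, together with $r_f=\sum_{k\ge f}n_k/n$.

**Definition 1 (Sketch).** In a sketch of length $b$, publisher $j$ computes $M_j\in\{0,1\}^b$ from column $j$ and its own coins. Different publishers have independent coins. A randomized referee computes the output from $M_1,\dots,M_p$.

**Definition 2 (Optimal Length).** Let $b_{\rm reach}$ be the least length that achieves $|\hat n-n|\le\alpha n$ with probability at least $2/3$ on every input. Define $b_{\rm freq}$ in the same way for $\max_k|\hat r_k-r_k|\le\alpha$, over inputs with $n>0$.

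The referee stands for the workers and the aggregator together. The model covers any setup, such as a hash function and public keys, on which the input may depend arbitrarily. If a protocol succeeds against such inputs, some fixed value of the setup succeeds on every input.

**The Z-Channel.** Let $h$ be the binary entropy in bits. The channel that keeps each 1 with probability $q$, and otherwise outputs 0, has mutual information
$$J(\beta,q)=h(\beta q)-\beta h(q)$$
on a $\mathrm{Ber}(\beta)$ input. The function $J(\beta,\cdot)$ is convex and nondecreasing. The capacity is
$$C(q)=\max_\beta J(\beta,q)=\log_2\!\left(1+q(1-q)^{(1-q)/q}\right).$$
The ratio $C(q)/q$ extends to a positive continuous function on $[0,1]$, with value $1/(e\ln2)$ at zero. We will use $|h(a)-h(a')|\le h(|a-a'|)$, and we parametrize rates by
$$q_t=\frac{2t}{2t+\ell}.$$

**Thinning.** We identify a sequence $(w_k)$ with the series $W(z)=\sum_kw_kz^k$ and put $\|W\|=\sum_k|w_k|$. This norm is submultiplicative. Define
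$$(\mathsf T_qW)(z)=W(1-q+qz).$$
The operator $\mathsf T_q$ maps the law of $k$ to the law of $\mathrm{Bin}(k,q)$, and it does not increase the norm.

## 3 Thinning Sketch

We first let each publisher share its own independent random string with the referee. Appendix B removes these strings. The encoding is the usual channel simulation by a random codebook [5].

**Algorithm 1** Sketching a set $A\subseteq[N]$ at rate $q$.

1. If $|A|\le N/\ell^4$, send $A$ and stop.
2. Draw $m\sim\mathrm{Bin}(|A|,q)$.
3. Read from the random string a list of independent uniform $m$-subsets of $[N]$.
4. Send $m$ and the index of the first listed set contained in $A$.

**Theorem 1.** Let $N$ be large, $1\le f\le p\le N$, and $t,x>0$. Suppose that $\mu=2t\tanh(x/2)/\ell\le1$, and put
$$a=e^{(f-1)x}\left(\ell^2/\sqrt N\right)^{\mu}.$$
There is a sketch of length $N\,C(q_t)+O(N/\ell^3)$ that, on every input, with probability at least $2/3$ gives
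$$|\hat n-n|+\sum_{k=1}^{f-1}|\hat n_k-n_k|\le30fan.$$
For $f=1$ we may take $x=\infty$, reading $e^{(f-1)x}$ as 1.

## 4 Indistinguishability Guarantee

The next theorem says that a sketch below capacity cannot separate frequency distributions whose thinnings are close. It is proved in Appendix A.

**Theorem 2.** Fix $\gamma\in(0,1)$ and $c,\xi>0$. Let $K=\lceil\ell^3\rceil$, $p=\lceil\ell^8\rceil$, and $c/\ell\le q\le1$. Let $\pi_0,\pi_1$ be distributions on $\{0,\dots,K\}$ with equal means and
$$\|\mathsf T_q(\pi_1-\pi_0)\|\le N^{-1/2-\xi}.$$
For every sketch of length $b\le(1-\gamma)^3N\,C(q)$, there are input distributions $\mathcal D_0,\mathcal D_1$, each with independent rows, such that:

(a) The two laws of $(M_1,\dots,M_p)$ have total variation distance $o(1)$.

(b) $\mathbb E_{\mathcal D_s}n_k=D\pi_s(k)+B_k$ for all $k\ge0$, where $D\ge\gamma^3N$ and $B_k\ge0$ do not depend on $s$.

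(c) $\mathbb E_{\mathcal D_s}n=\Omega(N)$.

## 5 Optimal Sketch Length

The following results are proved in Appendix C.

**Theorem 3 (Reach).** Suppose $\ln^8N\le p\le N$, $\alpha\to0$, and $\alpha\ge N^{-1/2+c}$ for a fixed $c>0$. Then
$$b_{\rm reach}=(1+o(1))\,N\,C(q_L).$$
If also $\alpha=N^{-o(1)}$, this equals
$$\left(\frac2e+o(1)\right)\frac{N\log_2(1/\alpha)}{\ln N}.$$

**Theorem 4 (Frequency Histogram).** Suppose $\ln^8N\le p\le N$, $\alpha\to0$, $\alpha=N^{-o(1)}$, and $2\le f=O(\ln N)$. Define $x>0$ and $t$ by
$$\sinh x-x=L/f,\qquad t=f(1+\cosh x).$$
Then
$$b_{\rm freq}=(1+o(1))\,N\,C(q_t).$$
The same length suffices for $\ell_1$ error $\alpha$.

Here $t=\Theta(L+f)$. Moreover, $t\sim L$ when $f=o(L)$, and $t\sim2f$ when $L=o(f)$.

**Theorem 5 (Constant Error).** Suppose $\ln^8N\le p\le N$. For fixed $\alpha\in(0,1)$, we have $b_{\rm reach}=\Theta(N/\log N)$. For fixed $\alpha\in(0,1/2)$ and fixed $f\ge2$, we have $b_{\rm freq}=\Theta(N/\log N)$.

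**Example.** For reach with $\alpha=N^{-1/4}$, the rate is $q_L=1/3$. The optimal length is asymptotic to $N\log_2(31/27)\approx0.199N$. For a histogram with $f\sim\frac14\ln N$ and $\alpha$ as in Theorem 4, it is asymptotic to $N\log_2(5/4)\approx0.322N$.

**Multisets.** The publishers in [8] hold multisets. This does not affect reach. Our histogram lower bounds also apply, since sets are a special case. The matching histogram upper bounds are stated only for sets.

## 6 Conclusions & Future Work

With many publishers, independent coins, and worst-case inputs, sampling followed by Z-channel simulation is optimal to first order in the ranges of Theorems 3 and 4.

We have not optimized the exponent 8 in the number of publishers. We also leave open the leading constant at fixed error, at error below $N^{-1/2}$, and for histograms of multisets. Another question is what can be achieved when the audiences are chosen by an efficient adversary.

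## References

[1] S. Ahmadian and E. Cohen. Unmasking vulnerabilities: Cardinality sketches under adaptive inputs. In *ICML*, 2024.

[2] M. Ajtai, V. Braverman, T. S. Jayram, S. Silwal, A. Sun, D. P. Woodruff, and S. Zhou. The white-box adversarial data stream model. In *PODS*, 2022.

[3] L. Babai and P. G. Kimmel. Randomized simultaneous messages: Solution of a problem of Yao in communication complexity. In *CCC*, 1997.

[4] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar, and L. Trevisan. Counting distinct elements in a data stream. In *RANDOM*, 2002.

[5] C. H. Bennett, P. W. Shor, J. A. Smolin, and A. V. Thapliyal. Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem. *IEEE Trans. Inf. Theory*, 2002.

[6] E. Carlen, E. H. Lieb, and M. Loss. An inequality of Hadamard type for permanents. *Methods Appl. Anal.*, 2006.

[7] D. Gavinsky, T. Ito, and G. Wang. Shared randomness and quantum communication in the multi-party model. In *CCC*, 2013.

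[8] B. Ghazi, B. Kreuter, R. Kumar, P. Manurangsi, J. Peng, E. Skvortsov, Y. Wang, and C. Wright. Multiparty reach and frequency histogram: Private, secure, and practical. *PoPETs*, 2022(1):373–395.

[9] S. Jana, Y. Polyanskiy, and Y. Wu. Extrapolating the profile of a finite population. In *COLT*, 2020.

[10] I. Mironov, M. Naor, and G. Segev. Sketching in adversarial environments. In *STOC*, 2008.

[11] P. Montealegre, I. Rapaport, and J. Valenzuela. On the limits of quantum multiparty simultaneous communication. arXiv:2609.10289, 2026.

[12] I. Newman. Private vs. common random bits in communication complexity. *Inf. Process. Lett.*, 1991.

[13] I. Newman and M. Szegedy. Public vs. private coin flips in one round communication games. In *STOC*, 1996.

[14] Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. In *COLT*, 2017.

[15] Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

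[16] S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SICOMP*, 2009.

[17] G. Valiant and P. Valiant. Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. In *STOC*, 2011.

[18] D. P. Woodruff and Q. Zhang. An optimal lower bound for distinct elements in the message passing model. In *SODA*, 2014.

[19] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.

## A Indistinguishability Proof

This appendix proves Theorem 2.

### A.1 Two Primitives

Let $Q=(Q_0,Q_1)$ be a channel from a bit $X$ to a finite message $M$. Write $I_\beta(Q)$ for its mutual information when $X\sim\mathrm{Ber}(\beta)$. When $X\sim\mathrm{Ber}(\theta)$, put
$$\rho_\theta(Q)=\operatorname{var}(\mathbb E[X\mid M])/\operatorname{var}(X).$$

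**Lemma 1.** For $0<\theta\le1/4$ there is $d\in[0,1]$ with
$$\rho_\theta(Q)\le d+\sqrt\theta,\qquad I_\beta(Q)\ge J(\beta,d)-2h(\sqrt\theta).$$

*Proof.* Let $E=\{m:Q_0(m)<\sqrt\theta\,Q_1(m)\}$ and $d=Q_1(E)$. Then $d_0=Q_0(E)\le\sqrt\theta$.

Let $Z=\Pr[X=1\mid M]$ under the prior $\mathrm{Ber}(\theta)$. Outside $E$ we have $Z\le\theta/(\theta+(1-\theta)\sqrt\theta)\le\sqrt\theta$. Since $\mathbb EZ^2=\mathbb E[ZX]=\theta\,\mathbb E_{Q_1}Z$,
$$\rho_\theta\le\theta+(1-\theta)\rho_\theta=\mathbb E_{Q_1}Z\le d+\sqrt\theta.$$
Data processing to the indicator of $E$ gives
$$I_\beta(Q)\ge h(\beta d+(1-\beta)d_0)-\beta h(d)-(1-\beta)h(d_0)\ge J(\beta,d)-2h(\sqrt\theta).\qquad\square$$

We use the following inequality of Carlen, Lieb, and Loss [6]. For a uniform permutation $\sigma$ of $[p]$ and nonnegative functions $F_1,\dots,F_p$ on $[p]$,
$$\mathbb E\prod_jF_j(\sigma(j))\le\prod_j\left(\mathbb EF_j(\sigma(j))^2\right)^{1/2}.\tag{1}$$

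**Lemma 2.** Consider a random binary matrix with independent rows and with columns $Y_1,\dots,Y_p$. Each row first draws a type from a finite set. Given its type, the row is either uniform of a prescribed weight or has i.i.d. entries, and each entry has mean at most $\zeta\le1$. Let $\Phi=\frac1p\sum_j\phi_j(Y_j)$, where each $\phi_j$ takes values in $[0,1]$. Then for $\tau>0$,
$$\Pr[\Phi>\mathbb E\Phi+2\tau]\le e^{-p\tau^2}+e^{-2\tau^2/\zeta}.$$

*Proof.* Condition on the vector $Z$ of types. The entries of each row satisfy the analogue of (1), by (1) itself or by independence. Integrating one row at a time gives
$$\mathbb E\Big[\prod_jF_j(Y_j)\,\Big|\,Z\Big]\le\prod_j\mathbb E[F_j(Y_j)^2\mid Z]^{1/2}$$
for nonnegative $F_j$. Take $F_j=e^{2\tau\phi_j}$. Hoeffding's lemma and Markov's inequality yield
$$\Pr[\Phi>\mathbb E[\Phi\mid Z]+\tau]\le e^{-p\tau^2}.$$

Given $Z$, all columns have the same law. Hence $\mathbb E[\Phi\mid Z]=\mathbb E[\bar\phi(Y_1)\mid Z]$, where $\bar\phi=\frac1p\sum_j\phi_j$. Let $B$ be the event that this exceeds $\mathbb E\Phi+\tau$, and suppose $\Pr[B]>0$. Conditioning on $B$ changes the law of $Y_1$ by at least $\tau$ in total variation.

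We bound this change by the argument of Shearer's lemma. Let $\nu$ be the product law of $Z$, and let $P$ be its law given $B$. The chain rule writes $\mathrm{KL}(P\|\nu)=\ln(1/\Pr[B])$ as a sum $\sum_id_i$ over rows. By convexity, $\mathrm{KL}(P_S\|\nu_S)\le\sum_{i\in S}d_i$ for each set $S$ of rows.

We can generate $Y_1$ from $(S,Z_S)$, where $S$ is independent of $Z$ and contains each row independently with probability $\zeta$. To do so, put zeros outside $S$ and multiply the entry means by $1/\zeta$ inside $S$. Data processing and Pinsker's inequality now give $2\tau^2\le\zeta\ln(1/\Pr[B])$. $\square$

### A.2 The Hard Distributions

Write $C=C(q)=\Omega(1/\ell)$, and choose $\beta$ with $J(\beta,q)=C$. We use two kinds of row types:

- An *exact* row of weight $k\in\{0,\dots,K\}$ is uniform among rows of that weight.
- A *probe* row of level $y\in[K]$ has i.i.d. $\mathrm{Ber}(\theta_y)$ entries, where $\theta_y=y/(qp)$.

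For every type, the entries have mean at most $\zeta=K/(qp)=O(\ell^{-4})$.

For $s\in[0,1]$, define a type distribution $\nu_s$. With probability $\gamma$ the row is exact, with weight drawn from $(1-s)\pi_0+s\pi_1$. Otherwise it is a probe of uniformly random level. Since $\pi_0$ and $\pi_1$ have equal means, the mean $\bar\theta$ of an entry does not depend on $s$.

Let $\Lambda\subseteq[N]$ be a set of light rows. For $i\in[N]$ and $v\in\{0,1\}^{\Lambda\setminus\{i\}}$, define $\phi_{ij}(v)=I(X_{ij};M_j)$ in the following experiment: column $j$ equals $v$ on $\Lambda\setminus\{i\}$ and has i.i.d. $\mathrm{Ber}(\beta)$ entries elsewhere, including row $i$. Put
$$a_i=\frac1p\sum_j\mathbb E_v\,\phi_{ij}(v),$$
where $v$ has i.i.d. $\mathrm{Ber}(\bar\theta)$ entries.

All $i\notin\Lambda$ use the same experiment, and their bits are independent. Superadditivity of mutual information gives $\sum_{i\notin\Lambda}a_i\le b$.

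Now include each row in $\Lambda$ independently with probability $\gamma$. Since $a_i$ depends only on $\Lambda\setminus\{i\}$, we get $(1-\gamma)\sum_i\mathbb Ea_i\le b$. By Markov's inequality,
$$\sum_i\Pr[a_i>(1-\gamma)C]\le\frac{b}{(1-\gamma)^2C}\le(1-\gamma)N.$$
Thus $G=\{i\in\Lambda:a_i\le(1-\gamma)C\}$ has expected size at least $\gamma^2N$. Fix $\Lambda$ with $|G|\ge\gamma^2N$.

The distribution $\mathcal D_s$ has independent rows:

- Rows in $G$ draw their types from $\nu_s$.
- Rows in $\Lambda\setminus G$ have i.i.d. $\mathrm{Ber}(\bar\theta)$ entries.
- Rows outside $\Lambda$ have i.i.d. $\mathrm{Ber}(\beta)$ entries.

Part (b) holds with $D=\gamma|G|$. Part (c) holds because a probe row is nonempty with probability at least $1-1/e$. It remains to prove (a).

### A.3 Quiet Rows

Fix $s\in[0,1]$. The *label* $\omega_i$ of a row $i\in G$ consists of its type and, if it is exact, its entries. Given all labels $\omega$, the entries of $X$ are independent. Hence the pairs (column $j$, $M_j$) are conditionally independent across $j$.

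Given the other labels $\omega_{-i}$, let $Q_{ij}$ be the channel from $X_{ij}$ to $M_j$. Put
$$\Phi_i=\frac1p\sum_j\phi_{ij}(X_{\Lambda\setminus\{i\},j})\in[0,1].$$
Each column has i.i.d. $\mathrm{Ber}(\bar\theta)$ entries on $\Lambda$, so $\mathbb E\Phi_i=a_i$. Convexity of mutual information in the channel gives
$$\frac1p\sum_jI_\beta(Q_{ij})\le\mathbb E[\Phi_i\mid\omega_{-i}].\tag{2}$$

Let $\tau=\gamma C/4$. Call $i$ *quiet* if the right side of (2) is at most $C-\tau$. This event depends only on $\omega_{-i}$.

**Lemma 3.** For large $N$, each $i\in G$ is quiet with probability at least $1-N^{-2}$. If $i$ is quiet and $0<\theta\le\zeta$, then
$$\frac1p\sum_j\rho_\theta(Q_{ij})\le\bar q:=q(1-\zeta).$$

*Proof.* We have $a_i\le C-4\tau$, so Lemma 2 gives $\Pr[\Phi_i>C-2\tau]\le e^{-\Omega(\ell^2)}$. If $i$ is not quiet, this event has conditional probability at least $\tau$, because $\Phi_i\le1$. The first claim follows.

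Apply Lemma 1 to each $Q_{ij}$, and let $\bar d$ be the average of the resulting numbers. By (2) and convexity,
$$J(\beta,\bar d)\le C-\tau+2h(\sqrt\zeta).$$
If $\bar d\ge q-2\sqrt\zeta$, then also $J(\beta,\bar d)\ge C-2h(2\sqrt\zeta)$. This is impossible, since $h(2\sqrt\zeta)=O(\ell^{-2}\log\ell)=o(\tau)$. Therefore the average of the $\rho_\theta(Q_{ij})$ is at most $\bar d+\sqrt\zeta\le q-\sqrt\zeta\le\bar q$. $\square$

### A.4 Extracting a Sampling Estimator

Fix a test $\psi(M_1,\dots,M_p)\in[0,1]$. For $0\le k\le p$, let $\psi_i(k)$ be its expectation given $\omega_{-i}$ when row $i$ is uniform of weight $k$. Define
$$g(k)=\sum_{i\in G}\mathbb E\big[\mathbf 1\{i\text{ is quiet}\}\,\psi_i(k)\big].$$
There is a unique $u:\{0,\dots,p\}\to\mathbb R$ with $g(k)=\mathbb E\,u(\mathrm{Bin}(k,q))$ for all $k$, because this system is triangular with diagonal entries $q^k$.

**Lemma 4.** For $0\le y\le K$, we have $|u(y)-u(0)|\le\sqrt N\,\ell^{O(1)}$, uniformly in $s$ and $\psi$.

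*Proof.* Fix $y\in[K]$ and $\theta=\theta_y$. A row in $G$ is a probe of level $y$ with probability $\sigma=(1-\gamma)/K$. Let $P$ be the set of quiet rows of this type. The labels $\omega$ determine $P$.

*Step 1: a second moment bound.* Condition on $\omega$. For $i\in P$, put
$$\chi_{ij}=\frac{X_{ij}-\theta}{\sqrt{\theta(1-\theta)}},\qquad v_{ij}=\mathbb E[\chi_{ij}\mid M_j,\omega].$$
The variable $v_{ij}$ has mean zero and second moment $\rho_{ij}=\rho_\theta(Q_{ij})$. For nonempty $S\subseteq[p]$, let
$$V_S=\sum_{i\in P}\prod_{j\in S}v_{ij}.$$
Distinct $V_S$ are orthogonal, by independence across publishers.

For fixed $j$, the $\chi_{ij}$ are orthonormal. Jensen's inequality gives $\mathbb E(\sum_ic_iv_{ij})^2\le\sum_ic_i^2$ for any constants $c_i$. Apply this to any $j\in S$, after conditioning on the other messages, to get
$$\mathbb EV_S^2\le\sum_{i\in P}\prod_{j'\in S\setminus\{j\}}\rho_{ij'}.$$
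Average over $j\in S$ and sum over the sets of size $m\ge1$. Maclaurin's inequality and Lemma 3 yield
$$\mathbb E\Big(\sum_{|S|=m}V_S\Big)^2\le N\,\frac{p-m+1}{m}\binom p{m-1}\bar q^{\,m-1}=N\binom pm\bar q^{\,m-1}.\tag{3}$$
This holds for every $\omega$, and hence unconditionally.

*Step 2: the Fourier coefficients of $g$.* View $g$ as a function of the weight of a vector with i.i.d. $\mathrm{Ber}(\theta)$ entries. Let $\hat g_m$ be its orthonormal Fourier coefficient on any one set of size $m$.

The sum $\sum_{|S|=m}\prod_{j\in S}\chi_{ij}$ depends only on the weight of row $i$. Given its weight, a probe row is uniform. Also, the type of row $i$ is independent of $\omega_{-i}$. Hence
$$\sigma\binom pm\hat g_m=\mathbb E\Big[\psi\sum_{i\in P}\sum_{|S|=m}\prod_{j\in S}\chi_{ij}\Big]=\mathbb E\Big[\psi\sum_{|S|=m}V_S\Big].$$
The second equality uses the independence of the columns given $\omega$ and the messages. By Cauchy–Schwarz and (3),
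$$\binom pm\hat g_m^2\le N\bar q^{\,m-1}/\sigma^2.\tag{4}$$

*Step 3: the variance of $u$.* Thinning a $\mathrm{Ber}(\theta)$ bit gives a $\mathrm{Ber}(q\theta)$ bit. Given the original bit, the standardized new bit has mean $\sqrt\kappa$ times the standardized original, where
$$\kappa=\frac{q(1-\theta)}{1-q\theta}\ge\bar q.$$
Thus the Fourier coefficients of $u$ under $\mathrm{Ber}(q\theta)$ satisfy $\hat g_m=\kappa^{m/2}\hat u_m$. Since $q\theta=y/p$, Parseval's identity and (4) give
$$\operatorname{var}u(\mathrm{Bin}(p,y/p))=\sum_{m=1}^p\binom pm\hat u_m^2\le\frac{pN}{\sigma^2\bar q}=N\ell^{O(1)}.$$

The value $y$ is a mode of this binomial, so it has probability at least $1/(p+1)$. The value $y-1$ has at least half that probability. The variance is at least the product of these two probabilities times $(u(y)-u(y-1))^2$. So $|u(y)-u(y-1)|\le\sqrt N\ell^{O(1)}$. Summing at most $K$ such differences proves the lemma. $\square$

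*Proof of Theorem 2(a).* Let $w=\pi_1-\pi_0$. Differentiating the product distribution and applying Lemma 3,
$$\frac d{ds}\mathbb E_{\mathcal D_s}\psi=\gamma\sum_kw_k\sum_{i\in G}\mathbb E\psi_i(k)=\gamma\sum_kw_kg(k)+O(1/N).$$
The sequence $\mathsf T_qw$ sums to zero and is supported on $\{0,\dots,K\}$. By Lemma 4,
$$\Big|\sum_kw_kg(k)\Big|=\Big|\sum_y(\mathsf T_qw)_y\,(u(y)-u(0))\Big|\le N^{-\xi}\ell^{O(1)}.$$
Integrate over $s\in[0,1]$ and take the supremum over $\psi$. $\square$

## B Accuracy Proof for the Thinning Sketch

This appendix proves Theorem 1. Write $q=q_t$ and $\delta=\ell^2/\sqrt N$.

**Geometry.** Put $R(z)=\operatorname{Re}\frac{1+z}{1-z}$. Direct calculation shows:

- The open unit disc is $\{R>0\}$.
- Its image $\Delta_q$ under $z\mapsto1-q+qz$ is $\{R>(1-q)/q\}$, and $(1-q_t)/q_t=\ell/(2t)$.
- If $|z|\le e^{-x}$, then $R(z)\ge\tanh(x/2)$, with equality at $z=-e^{-x}$.

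**Lemma 5.** For each $0\le k<f$ there is $u_k:\{0,\dots,p\}\to[-a/\delta,a/\delta]$ such that
$$\big|\mathbb E\,u_k(\mathrm{Bin}(m,q))-\mathbf 1\{m=k\}\big|\le a\qquad(0\le m\le p).$$

*Proof.* Let $W$ be a real polynomial of degree at most $p$. It is bounded by $\|W\|$ on the unit disc and by $\|\mathsf T_qW\|\le\|W\|$ on $\Delta_q$. Apply Hadamard's three-lines theorem in the variable $(1+z)/(1-z)$. It gives
$$|W(z)|\le\|W\|^{1-\mu}\|\mathsf T_qW\|^\mu$$
whenever $R(z)\ge\mu(1-q)/q=\tanh(x/2)$. Cauchy's estimate on $|z|=e^{-x}$, or evaluation at zero if $x=\infty$, yields
$$|w_k|\le a\|W\|^{1-\mu}(\|\mathsf T_qW\|/\delta)^\mu\le a\|W\|+(a/\delta)\|\mathsf T_qW\|.$$
By the Hahn–Banach theorem, there are vectors $v,u_k$ with $\|v\|_\infty\le a$ and $\|u_k\|_\infty\le a/\delta$ such that $w_k=\langle v,w\rangle+\langle u_k,\mathsf T_qw\rangle$ for all $w$. Take $W=z^m$. $\square$

**Estimation.** If every publisher sends its whole set, the referee answers exactly. Otherwise $n>N/\ell^4=\delta^{-2}$.

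The set selected by Algorithm 1 is a uniform $m$-subset of $A$, so it contains each element of $A$ independently with probability $q$. The referee thins the sets sent in full in the same way. Let $Y_i$ count the thinned sets that contain user $i$. The referee outputs
$$\hat n=\sum_i(u_0(0)-u_0(Y_i)),\qquad\hat n_k=\sum_i(u_k(Y_i)-u_k(0)).$$
Unreached users contribute zero. Reached users contribute independent terms, each with bias at most $2a$ and variance at most $(a/\delta)^2$. Each of the $f$ estimates therefore has expected absolute error at most $2an+a\sqrt n/\delta\le3an$. By Markov's inequality, the claimed bound holds with probability at least $0.9$.

**Length.** Except with probability $2e^{-2N^{1/3}}$, we have $|m-q|A||\le N^{2/3}$. A listed set is contained in $A$ with probability $P=\binom{|A|}m/\binom Nm$. The entropy bounds on binomial coefficients give
$$\log_2(1/P)\le Nh(m/N)-|A|\,h(m/|A|)+O(\ell)\le NJ(|A|/N,q)+O(N^{2/3}\ell).$$
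The index exceeds $\lceil N/P\rceil$ with probability at most $e^{-N}$. Sending a small set takes $O(N/\ell^3)$ bits. So, with probability $1-o(1)$, all $p\le N$ messages fit in $NC(q)+O(N/\ell^3)$ bits. A publisher whose message does not fit sends a default string.

**Removing the Random Strings.** We apply Newman's argument [12] to one publisher at a time. Replace the law of its string by the uniform distribution on a list of $O(Np^3)$ independent samples. By Hoeffding's inequality and a union bound over the $2^{Np}$ inputs, some list changes every success probability by at most $1/(100p)$. Fix that list. The publisher picks an entry with its own coins and sends the $O(\ell)$-bit index. The total loss in success probability is at most $0.01$. $\square$

## C Optimality Proofs

By the continuity of $C(q)/q$, multiplying $t$ by $1+O(\epsilon)$ changes $C(q_t)$ by a factor that tends to one with $\epsilon$, uniformly in $t$ and $N$. It therefore suffices to prove Theorems 3 and 4 with an arbitrarily small fixed slack $\epsilon>0$ in $t$. For the parameters of Theorem 4, note that
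$$t\tanh(x/2)=f\sinh x=L+fx.\tag{5}$$

### C.1 Upper Bounds

For Theorem 3, apply Theorem 1 with $f=1$, $x=\infty$, and parameter $(1+2\epsilon)L$. For small $\epsilon$ and large $N$, we have $\mu\le1$ and $a\le\alpha^{1+\epsilon}=o(\alpha)$.

For Theorem 4, apply it with the given $f$ and $x$, and parameter $(1+2\epsilon)t$. Since $\sinh x-x\ge x^3/6$, we have $fx\le(6L)^{1/3}f^{2/3}=o(\ell)$. By (5), $\mu=o(1)$ and
$$a\le e^{fx-(1+\epsilon)(L+fx)}=\alpha e^{-\epsilon(L+fx)}.$$
Since $\sinh x-x\le x^3$ for $x\le1$, we also have $fx\ge f^{2/3}$ once $L\ge1$. Thus $fa=o(\alpha)$. Set $\hat r_k=\hat n_k/\hat n$ for $k<f$, and $\hat r_f=1-\sum_{k<f}\hat r_k$. The $\ell_1$ error is $O(fa)=o(\alpha)$.

For Theorem 5, take $x=1$ and a sufficiently large constant $t$. In all three cases the term $O(N/\ell^3)$ is negligible.

### C.2 From Power Series to Frequency Distributions

For the lower bounds we may assume $p=\lceil\ell^8\rceil$, by giving any further publishers empty sets. Define
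$$E_t(z)=\exp\Big(-t\,\frac{1+z}{1-z}\Big),\qquad F_t(z)=(1-z)^2E_t(z).$$

Cauchy–Schwarz and Parseval's identity give $\|F\|\le|F(0)|+2\sup_{|z|<1}|F'(z)|$ for analytic $F$. Here $F_t'=-2(1-z+t)E_t$. Consequently, for $x\ge0$,
$$e^{-t\tanh(x/2)}\le\|F_t(e^{-x}z)\|\le(9+4t)\,e^{-t\tanh(x/2)},\tag{6}$$
where the lower bound comes from evaluation at $z=-1$. Using $|E_t-1|\le2t/|1-z|$, the same inequality gives
$$\|F_t-F_0\|\le13t.\tag{7}$$

**Lemma 6.** Fix $\epsilon\in(0,1)$, and let $\Omega(1)\le t'\le O(\ell)$. Suppose that $W$ has real coefficients, $\|W\|=2$, and $|W|=O(|E_{t'}|)$ on the unit disc. Then there are $\pi_0,\pi_1$ satisfying the hypotheses of Theorem 2 with $q=q_{(1-\epsilon)t'}$, such that for $k=O(\ell)$,
$$\pi_1(k)-\pi_0(k)=(1-o(1))\,w_k+O(N^{-1/2}).$$

*Proof.* Let $\lambda=1-\ell^{-3/2}$, and let $U$ be the truncation of $W(\lambda z)$ to degree $K$. The discarded part has norm at most $2\lambda^K\le2e^{-\ell^{3/2}}$.

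Comparing real diameters shows that $\lambda\overline{\Delta_q}\subseteq\Delta_{q'}$, where $q'=q+1-\lambda=(1+o(1))q$. Since $q$ is bounded away from one,
$$t'\,\frac{1-q'}{q'}=\frac{(1-o(1))\,\ell}{2(1-\epsilon)}.$$
Therefore $|U|\le N^{-(1+\epsilon)/2+o(1)}$ on $\overline{\Delta_q}$. By Cauchy's estimate, a bound of the same form holds for $\|\mathsf T_qU\|$. It then holds for $|U(1)|$ and for $|U'(1)|\le K\|\mathsf T_qU\|/q$.

Subtract $U(1)+U'(1)(z-1)$ from $U$, and scale by $1-o(1)$ so that the norm is at most 2. The positive and negative parts of the result have equal first moments and equal masses of at most one. Complete both to probability distributions by adding the same mass at $k=1$. These are $\pi_1$ and $\pi_0$, and we may take $\xi=\epsilon/4$. $\square$

Under $\mathcal D_0$ and $\mathcal D_1$, each of $n$ and $n_k$ is a sum of independent indicators and has variance at most $N$. In each argument below, Chebyshev's inequality shows that an accurate referee distinguishes the two distributions with advantage $1/3-o(1)$. By Theorem 2(a), the length must then exceed $(1-\gamma)^3NC(q)$.

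### C.3 Lower Bound for Reach

Let $t'=(1-\epsilon)L$ and $W=2F_{t'}/\|F_{t'}\|$. By (6),
$$w_0\ge\frac{2\alpha^{1-\epsilon}}{9+4L},$$
so $w_0/\alpha\to\infty$. Fix any $\gamma\in(0,1)$, and apply Lemma 6 and Theorem 2. The two expected reaches differ by an unbounded multiple of $\alpha N$, while $\sqrt N=o(\alpha N)$. Hence, for large $N$,
$$b_{\rm reach}>(1-\gamma)^3N\,C(q_{(1-\epsilon)^2L}).$$
Letting $\gamma,\epsilon\to0$ proves Theorem 3. $\square$

### C.4 Lower Bound for the Frequency Histogram

**Lemma 7.** Under the assumptions of Theorem 4, fix $\epsilon\in(0,1)$ and let $t'=(1-\epsilon)t$. There are $W$ as in Lemma 6 and $0\le k\le f-2$ with $|w_k|/\alpha\to\infty$.

*Proof.* By passing to subsequences, we may assume that $x$ converges in $[0,\infty]$.

*Case 1: $x\to\infty$.* Then $t\sim L$. Take $W=2F_{t'}/\|F_{t'}\|$ and $k=0$. By (6), $w_0=\alpha^{1-\epsilon+o(1)}$.

*Case 2: $x$ has a finite positive limit.* Then $t$, $f$, and $L$ have the same order and tend to infinity. Take the same $W$, and put $Z(x)=\sum_k|w_k|e^{-kx}$. By (6), uniformly for $x'\ge0$,
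$$\ln Z(x')=-t'\tanh(x'/2)+O(\ln t').$$

Draw $k$ with probability $|w_k|e^{-kx}/Z(x)$. The derivative of $\tanh(x/2)$ is $1/(1+\cosh x)=f/t$. So for $\eta=t'^{-1/3}$,
$$\ln\mathbb Ee^{\pm\eta k}=\ln\frac{Z(x\mp\eta)}{Z(x)}=\pm\eta(1-\epsilon)f+O(t'^{1/3}).$$
By Markov's inequality, $|k-(1-\epsilon)f|\le t'^{3/4}$ with probability $1-o(1)$. Some $k$ in this range has probability at least $1/t'$. It satisfies $k\le f-2$ and, by (5),
$$\ln|w_k|\ge(1-\epsilon)\big(fx-t\tanh(x/2)\big)-o(t)=-(1-\epsilon)L-o(L).$$

*Case 3: $x\to0$.* Then $f\to\infty$ and $t\sim2f$. Let $k=f-2$. Fix a smooth, even, nonnegative, nonzero function $V$ of $\vartheta\in\mathbb R/2\pi\mathbb Z$, supported where $\sin^2(\vartheta/2)\ge1-\epsilon/2$. On the circle $z=e^{i\vartheta}$, define $H=z^kV/F_{t'}$, extended by zero off the support of $V$. This function is smooth and uniformly bounded, and it has real Fourier coefficients. We extend the norm $\|\cdot\|$ to two-sided Fourier series.

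On the circle, $E_{t'}=e^{-it'\cot(\vartheta/2)}$. For $m\ge1$, the coefficient of $z^{-m}$ in $H$ is therefore
$$\frac1{2\pi}\int\frac{V(\vartheta)}{(1-e^{i\vartheta})^2}\,e^{i(k+m)\varphi(\vartheta)}\,d\vartheta,\qquad\varphi(\vartheta)=\vartheta+\frac{t'}{k+m}\cot\frac\vartheta2.$$
On the support of $V$, for large $N$,
$$\varphi'(\vartheta)=1-\frac{t'}{2(k+m)\sin^2(\vartheta/2)}\ge\frac\epsilon3,$$
and each higher derivative of $\varphi$ is bounded uniformly in $m$ and $N$. Three integrations by parts bound the coefficient by $O((k+m)^{-3})$. So the negative-frequency part $H_-$ of $H$ has norm $O(k^{-2})$.

Put $W=F_{t'}(H-H_-)$, which is a power series. The maximum principle applied to $H-H_-$ gives $|W|=O(|E_{t'}|)$ on the disc. By (6),
$$\|W-z^kV\|=\|F_{t'}H_-\|=O(1/k).$$
Thus $w_k$ tends to the positive mean of $V$, and $\|W\|\to\|V\|$. After normalizing to $\|W\|=2$, we have $w_k=\Omega(1)$, while $\alpha\to0$. $\square$

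*Proof of the lower bound in Theorem 4.* Apply Lemma 6 and Theorem 2 to $zW(z)$. Its constant coefficient is zero, so the two expected reaches differ by $O(\sqrt N)$. Both are $\Omega(N)$. The expected values of $n_{k+1}$ differ by an unbounded multiple of $\alpha N$.

Under the two distributions, $r_{k+1}$ therefore lies, with probability $1-o(1)$, within $o(\alpha)$ of two numbers whose distance is an unbounded multiple of $\alpha$. Since $1\le k+1<f$, an accurate referee distinguishes them. Thus
$$b_{\rm freq}>(1-\gamma)^3N\,C(q_{(1-\epsilon)^2t}).$$
Let $\gamma,\epsilon\to0$. $\square$

### C.5 Lower Bounds at Constant Error

Fix an integer $m\ge2$ and a small $\eta>0$. The polynomial
$$W_0(z)=z-(1-1/m)-z^m/m$$
has norm 2 and is divisible by $(1-z)^2$. By (7), $\|W_0E_{t'}-W_0\|\to0$ as $t'\to0$. Choose a constant $t'>0$ so that $W=2W_0E_{t'}/\|W_0E_{t'}\|$ is within $\eta/2$ of $W_0$ in norm.

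Lemma 6 with $\epsilon=1/2$ gives $q=\Theta(1/\ell)$ and distributions with
$$\pi_1(1)\ge1-\eta,\quad\pi_0(1)\le\eta,\quad\pi_0(0)\ge1-\tfrac1m-\eta,\quad\pi_0(m)\ge\tfrac1m-\eta.$$
Apply Theorem 2 with $\gamma^3=1-\eta$. Since $\sum_kB_k=N-D\le\eta N$, we obtain
$$\mathbb E_{\mathcal D_1}n_1\ge(1-2\eta)N,\qquad\mathbb E_{\mathcal D_0}n_1\le2\eta N,\qquad|\mathbb E_{\mathcal D_0}n-N/m|\le2\eta N.$$

For reach with fixed $\alpha<1$, choose $m$ and $\eta$ so that $(1+\alpha)(1/m+2\eta)<(1-\alpha)(1-2\eta)$.

For the histogram with fixed $\alpha<1/2$, take $m=2$ and $\eta$ small. With probability $1-o(1)$, we then have $r_1=1-O(\eta)$ under $\mathcal D_1$ and $r_1=O(\eta)$ under $\mathcal D_0$.

In both cases an accurate referee distinguishes the distributions. The length therefore exceeds $(1-\gamma)^3NC(q)=\Omega(N/\log N)$, which proves Theorem 5. $\square$
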